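# Near-optimal sampling of Matérn fields by reduction to random multiscale trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which $n$ sites of a spatial population should be observed to obtain the best linear predictor of a weighted total. The population is a grid of $N$ sites in a fixed dimension, its covariance is a Matérn covariance or a mixture of these, and the weights and accessible sites are arbitrary. For smoothness $\nu<1/2$ we construct a random multiscale tree, of state dimension independent of $N$, whose covariance always dominates that of the field and in expectation exceeds it by a factor of at most $1+\varepsilon$. The threshold $1/2$ is sharp in every dimension $d\ge2$. When the condition number is polynomial in $N$, as it is for any Matérn range polynomial in $N$, we obtain randomized algorithms that come within a factor $1+\varepsilon$ of the smallest mean-squared error. For $\nu<1/2$ they use $n$ sites and polynomial time. For $\nu=1/2$ they use $n$ sites and quasi-polynomial time. For every fixed larger $\nu$ they use $(1+\varepsilon)n$ sites and quasi-polynomial time.

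## 1. Introduction

Ribeiro, Riedi and Baraniuk [16] found optimal samples for certain processes indexed by a tree. They closed by asking which similar problems can be solved in polynomial time, and which can be reduced to problems on trees. We give such a reduction, with arbitrarily small loss, for the standard models of spatial statistics.

### 1.1. Optimal spatial sampling

Let $\Omega=\{1,\dots,R\}^d$ with $R\ge2$, and put $N=R^d$. The population $X=(X_v)_{v\in\Omega}$ has mean zero and known covariance matrix $\Sigma$. We wish to predict $S=\sum_v b_vX_v$, where $b$ is a given real vector. Totals over irregular regions and contrasts between regions are both of this form. Only the sites of a given set $\Omega_0\subseteq\Omega$ can be observed.

The error of a linear predictor based on $L$ has the form $\rho^TX$, where the *residual* $\rho$ agrees with $b$ outside $L$. We therefore set

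$$\mathcal E(L):=\min\{\rho^T\Sigma\rho:\ \rho_v=b_v\text{ for }v\notin L\},\qquad \mathcal E_n^*:=\min_{L\subseteq\Omega_0,\ |L|\le n}\mathcal E(L).\tag{1.1}$$

Our aim is to compute a sample with $\mathcal E(L)\le(1+\varepsilon)\mathcal E^*_n$. For unrestricted covariances even crude approximation is hard (Natarajan [15], Foster et al. [8]).

### 1.2. Trees as substitutes for spatial fields

Multiscale trees admit fast recursions, but they imitate a stationary field poorly along the boundaries of their cells. Two adjacent sites may lie in distant branches, and the tree then greatly overstates the variance of their difference. Good predictors rely on exactly such differences.

We place the cells at random. The following heuristic shows when this can succeed. In a field of smoothness $\nu<1$, fluctuations at scale $t$ have variance of order $t^{2\nu}$. Suppose that we make them independent across cells of side $Kt$. Two sites at distance $h<t$ are separated with probability about $h/(Kt)$. The expected extra variance of their difference is thus about $K^{-1}\sum_{t>h}h\,t^{2\nu-1}$, summed over a geometric sequence of scales. This is $O(h^{2\nu}/K)$ precisely when $\nu<1/2$.

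A proof must control all signed combinations of sites. It must also ensure that the tree never understates a variance, because an optimizer would exploit any such error.

### 1.3. Summary of results and paper organization

For $\nu<1/2$ we construct a random tree of bounded state dimension and branching whose leaf covariance $\Sigma_T$ satisfies

$$\Sigma\preceq\Sigma_T\ \text{ always},\qquad \mathbb E\,\Sigma_T\preceq(1+\varepsilon)\Sigma.\tag{1.2}$$

Here $\preceq$ is the positive semidefinite order. At $\nu=1/2$, which includes the exponential covariance, polylogarithmic state dimension and branching suffice. They suffice for every fixed $\nu$ if a small expected fraction of sites may appear at several leaves.

Optimizing on the tree gives the approximation schemes of Theorem 4.2. Their running times depend on the condition number of $\Sigma$. They are polynomial for $\nu<1/2$ and quasi-polynomial otherwise, and for $\nu>1/2$ the sample may be slightly enlarged. The exponents are large, so these are results about tractability and not practical procedures.

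Section 2 defines the fields and trees. Section 3 treats sampling on a tree, and Section 4 states the reduction and its consequences. Section 5 shows that the threshold $1/2$ is sharp for $d\ge2$. Related work is discussed in Section 6 and open questions in Section 7. The longer proofs are in the Appendix.

## 2. Spatial fields and multiscale trees

Throughout, $d$ and $\nu>0$ are fixed, and $c,C$ denote positive constants that may change from line to line. We write $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues of $\Sigma$, and $\Gamma=\lambda_{\max}/\lambda_{\min}$.

### 2.1. Matérn fields and their mixtures

**Definition 2.1.** A field is of *class $\nu$* if

$$\Sigma_{uv}=\tau^2\mathbf 1\{u=v\}+\int_0^\infty e^{-|u-v|^2/(4t^2)}\,\mu(dt),\qquad \mu(dt)=a(t)\frac{dt}t,\tag{2.1}$$

where $\tau\ge 0$, the measure $\mu$ is positive, finite and nonzero, and $t^{-2\nu}a(t)$ is non-increasing.

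The choice $a(t)\propto t^{2\nu}e^{-\kappa^2t^2}$ gives a spectral density proportional to $(\kappa^2+|\xi|^2)^{-\nu-d/2}$. This is the Matérn model with smoothness $\nu$ and range $1/\kappa$ (Stein [19]). Class $\nu$ therefore contains all mixtures of Matérn covariances of smoothness at most $\nu$, with arbitrary ranges and an optional nugget $\tau^2$.

**Lemma 2.1.** *For a Matérn field of unit variance with $\tau=0$, the covariance matrix of any sites at mutual distance at least $s$ has smallest eigenvalue at least $c\min\{1,(\kappa s)^{2\nu}\}$, where $c=c(d,\nu)$.*

*Proof.* If $c_0=c_0(d)$ is small and $t\le c_0s$, a packing bound shows that the off-diagonal row sums of $[e^{-|u-v|^2/(4t^2)}]$ are at most $1/2$. The other scales contribute positive semidefinite matrices. The smallest eigenvalue is thus at least $\mu((0,c_0s])/2$. Under $\mu$, the variable $\kappa^2t^2$ has a gamma law of shape $\nu$, which gives the bound. □

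Taking $s=1$ gives $\Gamma\le CN(1+\kappa^{-2\nu})$. A nugget only lowers $\Gamma$.

### 2.2. Innovations trees

In a rooted tree, let $\mathcal L_\gamma$ be the set of leaves under the node $\gamma$, and let $\gamma{\uparrow}$ be its parent.

**Definition 2.2.** An *innovations tree of width $w$* is a finite rooted tree with at most $w$ children per node, together with:

1. subspaces $E_\gamma\subseteq\mathbb R^{\mathcal L_\gamma}$ of dimension at most $w$, such that restriction to $\mathcal L_\gamma$ maps $E_{\gamma\uparrow}$ into $E_\gamma$;
2. independent centered random vectors $W_\gamma\in E_\gamma$ of finite variance.

The state of the root is its innovation, and the other states are $V_\gamma=V_{\gamma\uparrow}|_{\mathcal L_\gamma}+W_\gamma$. The leaf states form a vector $Z$.

In coordinates this is the recursion $V_\gamma=A_\gamma V_{\gamma\uparrow}+W_\gamma$ of Chou et al. [5], the vector version of the trees in [16]. Conversely, any such recursion with scalar leaves takes the above form once each state is propagated to the leaves. For a vector $x$ indexed by the leaves, put

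$$Q(x):=\operatorname{var}(x^TZ)=\sum_\gamma\operatorname{var}\langle x|_{\mathcal L_\gamma},W_\gamma\rangle.\tag{2.2}$$

## 3. Near-optimal leaf sets for innovations trees

A subtree affects the rest of the sum (2.2) only through the projection of $x$ on $E_\gamma$. This permits dynamic programming with rounded states, in the spirit of [6] and [14]. Running times count operations on real numbers, including square roots and rounding.

Fix a leaf vector $\tilde b$, a set of accessible leaves and a budget $n$. Call $x$ *feasible* if it agrees with $\tilde b$ except on at most $n$ accessible leaves.

**Lemma 3.1.** *Consider a tree of width $w$ with $M\ge2$ nodes and leaf variances at most $\sigma^2$. Let $H>0$ and $0<\eta<1$, and suppose that some feasible vector has sup norm at most $H$. In time $(Mw/\eta)^{O(w^2)}$ one can find a feasible $x$ with*

$$Q(x)\le\min\{Q(x'):x'\text{ feasible},\ |x'|_\infty\le H\}+\eta H^2\sigma^2.$$

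*It suffices to know bases of the $E_\gamma$, and the covariance entries of the $W_\gamma$ to within $\eta\sigma^2/(10M^4w)$.*

## 4. Matérn fields

### 4.1. Matched random trees

Label each leaf $i$ of a tree by a site $\pi(i)\in\Omega$ and a weight $\theta_i\ge0$. The leaves labelled $v$ are the *copies* of $v$. We write $m_v$ for their number and require their weights to sum to one. The *lift* of $\rho\in\mathbb R^\Omega$ is the leaf vector $\rho^\theta_i=\theta_i\rho_{\pi(i)}$.

**Definition 4.1.** A random labelled innovations tree is *matched* to $X$ with *distortion* $\Delta$ and *overlap* $\delta$ if $\mathbb Em_v\le1+\delta$ for all $v$, and

$$\operatorname{var}\Big(\sum_ix_iX_{\pi(i)}\Big)\le Q(x)\quad\text{for every realization and every }x,\tag{4.1}$$

$$\mathbb E\,Q(\rho^\theta)\le\Delta\,\rho^T\Sigma\rho\quad\text{for every }\rho\in\mathbb R^\Omega.\tag{4.2}$$

The expectations are over the choice of tree.

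With overlap $0$ the leaves are the sites. For $\Delta=1+\varepsilon$ the two conditions then become (1.2).

**Theorem 4.1.** *Let $X$ be of class $\nu$ and let $0<\varepsilon,\delta<1$. There is a matched random tree of distortion $1+\varepsilon$ with*

*(a) overlap $0$ and width at most $C$, if $\nu<1/2$;*

*(b) overlap $0$ and width at most $C(\log N)^{2d}$, if $\nu=1/2$;*

*(c) overlap $\delta$ and width at most $C(\delta^{-1}\log N)^{2d}$, for any $\nu$.*

*Here $C$ depends only on $d,\nu,\varepsilon$. Every realization has $N^{O(1)}$ nodes and leaf variances at most $CN\lambda_{\max}$.*

### 4.2. Near-optimal solutions

The algorithm is given $\Sigma$, $\tau$, $b$, $\Omega_0$ and $n$. We assume that it can draw uniform and Gaussian variables, and samples from $\mu$ normalized to a probability. For a Matérn field the last requirement means drawing a gamma variable.

**Theorem 4.2.** *Let $X$ be of class $\nu$ and let $0<\varepsilon,\delta<1$. A randomized algorithm returns $L\subseteq\Omega_0$ such that*

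$$\mathcal E(L)\le(1+\varepsilon)\,\mathcal E_n^*$$

*with probability at least $2/3$. The sample size and running time are bounded as follows, with $C=C(d,\nu,\varepsilon)$.*

| Smoothness | Sample size | Time |
|---|---|---|
| $\nu<1/2$ | $n$ | $(N\Gamma)^{C}$ |
| $\nu=1/2$ | $n$ | $(N\Gamma)^{C(\log N)^{4d}}$ |
| any $\nu$ | $(1+\delta)n$ | $(N\Gamma)^{C(\delta^{-1}\log N)^{4d}}$ |

*Proof.* We have $\mathcal E^*_n=0$ exactly when the support of $b$ lies in $\Omega_0$ and has at most $n$ elements. In that case we return the support.

Otherwise let $L^*$ be optimal, with residual $\rho$, and put $\beta=\max_{v\notin L^*}|b_v|>0$. The algorithm tries all of the at most $N$ possible values of $\beta$ and keeps the best sample found. The vector equal to $b$ off $L^*$ and zero on $L^*$ is admissible in (1.1), so

$$\lambda_{\min}\beta^2\le\lambda_{\min}|\rho|^2\le\mathcal E_n^*\le\lambda_{\max}N\beta^2.$$

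Hence $|\rho|_\infty\le H:=\beta\sqrt{N\Gamma}$.

Draw a tree from Theorem 4.1 with distortion $1+\varepsilon/20$ and overlap $\delta/10$. In the first two cases read $\delta=0$. By (4.1) and (4.2), the variable $Q(\rho^\theta)-\mathcal E_n^*$ is non-negative with mean at most $\varepsilon\mathcal E_n^*/20$. Likewise $\sum_{v\in L^*}(m_v-1)$ is non-negative with mean at most $\delta n/10$. By Markov's inequality, with probability at least $4/5$,

$$Q(\rho^\theta)\le(1+\varepsilon/2)\mathcal E_n^*\quad\text{and}\quad\sum_{v\in L^*}m_v\le(1+\delta)n.$$

Apply Lemma 3.1 with $\tilde b=b^\theta$ and budget $\lfloor(1+\delta)n\rfloor$, declaring the copies of sites in $\Omega_0$ accessible. On the above event $\rho^\theta$ is feasible, and its sup norm is at most $H$. With $\sigma^2=CN\lambda_{\max}$ we have $H^2\sigma^2\le CN^2\Gamma^2\mathcal E_n^*$. Taking $\eta=\varepsilon/(2CN^2\Gamma^2)$ therefore yields a feasible $x$ with $Q(x)\le(1+\varepsilon)\mathcal E^*_n$.

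Let $L$ consist of the sites having a copy $i$ with $x_i\ne\tilde b_i$. For $v\notin L$ we have $\sum_{\pi(i)=v}x_i=b_v$. Thus (4.1) gives $\mathcal E(L)\le Q(x)$.

Step 6 of the proof of Theorem 4.1 shows that the input to Lemma 3.1 can be computed within the stated time, with failure probability at most $1/10$. □

Repeating the algorithm makes the failure probability exponentially small. For totals over a region, the extra sites in the last row are needed only at exceptional budgets.

**Corollary 4.1.** *Let $X$ be of class $\nu$, let $b\in\{0,1\}^\Omega$, and fix $0<\varepsilon<1$. There is a randomized algorithm, quasi-polynomial in $N\Gamma$, that returns at most $n$ sites. For every $n_0$, and all but $\varepsilon n_0$ of the budgets $n\le n_0$, it achieves $\mathcal E(L)\le(1+\varepsilon)\mathcal E_n^*$ with probability at least $2/3$.*

*Proof.* Budgets with $\mathcal E_n^*=0$ are handled as before. For the others, $\lambda_{\min}\le\mathcal E_n^*\le N\lambda_{\max}$. Put $\delta=\varepsilon^2/(4\log(N\Gamma))$. Apply Theorem 4.2 with accuracy $\varepsilon/4$ and budget $n'=n-\lfloor\delta n\rfloor$, which returns at most $n$ sites.

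Sum $\log(\mathcal E^*_{n'}/\mathcal E^*_n)$ over the budgets $n\le n_0$ with $\mathcal E_n^*>0$. Each one-step decrement of $\log\mathcal E^*$ is counted at most $\delta n_0$ times, so the sum is at most $\delta n_0\log(N\Gamma)$. Hence at most $\varepsilon n_0$ terms exceed $\varepsilon/4$. Finally, $(1+\varepsilon/4)e^{\varepsilon/4}\le1+\varepsilon$. □

## 5. Limits of the reduction

The next theorem applies to all innovations trees, including those whose branches bear no relation to the geometry of the grid.

**Theorem 5.1.** *Let $d\ge2$, and let $X$ be Matérn with smoothness $\nu$, range $R$ and no nugget. Suppose that a matched random tree has overlap $0$, width $w$ and distortion $\Delta$. Fix $0<\nu'<\min\{\nu,1\}$. Then, with $c=c(d,\nu,\nu',w)>0$:*

*(a) $\Delta\ge c\log R$ if $\nu=1/2$;*

*(b) $\Delta\ge cR^{2\nu'-1}$;*

*(c) $\Delta\ge cR^{2\nu'}$ if the tree is not random.*

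Thus, for $d\ge2$, trees without overlap can match all Matérn fields of smoothness $\nu$ with bounded width and bounded distortion if and only if $\nu<1/2$. Part (c) shows that randomization is needed even below the threshold.

## 6. Related work

Ribeiro et al. [16] solve the sampling problem exactly for the root of a scalar innovations tree. They transfer the solution to covariance trees with positive correlation progression by matching the leaf covariance exactly. Definition 4.1 relaxes that notion of matching.

For spatial fields, the classical theory describes good designs for a fixed integral as the sample size tends to infinity (Stein [18], Ritter [17]). Theorem 4.2 instead compares with the optimum of each finite instance.

The closest algorithmic results require special structure. Das and Kempe [6] treat covariance matrices of bounded bandwidth and exponential covariances on a line, among other cases. Mahalanabis and Štefankovič [14] give an approximation scheme for the average prediction variance of Markov fields of bounded treewidth, in time polynomial in the condition number. Lemma 3.1 is a result of the same kind. Planar Matérn fields have neither bounded bandwidth nor bounded treewidth.

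Guarantees for greedy selection concern mutual information or the reduction in variance (Krause et al. [12], Das and Kempe [7], Jain et al. [10]). A fixed fraction of the optimal reduction gives no bound on $\mathcal E(L)/\mathcal E_n^*$ when the optimal error is small. We know of no earlier approximation scheme for (1.1) with Matérn covariance in dimension two or more.

Multiscale models are surveyed by Willsky [21]. The exact tree representations of planar Markov fields in Luttgen et al. [13] have states that grow with the cell boundary. Irving et al. [9] introduced overlapping trees to reduce boundary artifacts, and Tzeng et al. [20] average over tree models. Katzfuss [11] constructs multi-resolution approximations of general covariances. We borrow the ideas of overlap and averaging. What we add is the pair of inequalities (4.1) and (4.2), and the threshold for their validity.

Domination by every tree combined with small expected distortion is the pattern of Bartal's metric embeddings [2]. Random dissection followed by dynamic programming comes from Arora [1]. The average Fourier decay of rotated sets, which produces the exponent $1/2$, is familiar from discrepancy theory (Beck [3], Brandolini et al. [4]).

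## 7. Conclusions

For the purpose of sampling design, a Matérn field with $\nu<1/2$ can be replaced by a random innovations tree of bounded width with arbitrarily small loss. This gives a polynomial-time approximation scheme whenever the condition number is polynomial. Smoother fields reduce to trees of polylogarithmic width, with a small overlap when $\nu>1/2$.

Theorem 5.1 limits the reduction and is not a computational lower bound. We do not know whether polynomial time is possible at $\nu=1/2$, or whether the additional sites can be avoided at every budget when $\nu>1/2$.

## Appendix

*Proof of Lemma 3.1.* Rescale so that $H=\sigma=1$, and put $\zeta=\eta/(10M^4w)$. Let $P_\gamma$ be the orthogonal projection on $E_\gamma$, and set $s_\gamma=P_\gamma(x|_{\mathcal L_\gamma})$. By the restriction property and (2.2),

$$s_\gamma=P_\gamma\Big(\bigoplus_{\gamma'\uparrow=\gamma}s_{\gamma'}\Big),\qquad Q(x)=\sum_\gamma q_\gamma(s_\gamma),\qquad q_\gamma(s):=\operatorname{var}\langle s,W_\gamma\rangle.$$

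The forms $q_\gamma$ and $Q$ have trace, and hence norm, at most $M$.

A *configuration* makes one of two choices at each leaf $i$. The leaf may be unsampled, with $x_i=\tilde b_i$, provided that $|\tilde b_i|\le1$. If accessible, it may be sampled, with $x_i\in\zeta\mathbb Z\cap[-1,1]$. Rounding any feasible $x'$ with $|x'|_\infty\le1$ gives a configuration with at most $n$ sampled leaves, and changes $Q$ by at most $2M^2\zeta$.

Define $\hat s_\gamma$ by the same recursion as $s_\gamma$, except that at each node the coordinates in an orthonormal basis of $E_\gamma$ are rounded towards zero to multiples of $\zeta$. Projections are contractions, so $|s_\gamma|,|\hat s_\gamma|\le\sqrt M$ and $|\hat s_\gamma-s_\gamma|\le M\zeta\sqrt w$. The *score* $\sum_\gamma q_\gamma(\hat s_\gamma)$ thus differs from $Q(x)$ by at most $2M^4w\zeta$. Errors of size $\zeta$ in the covariance entries change the score by at most $M^3\zeta$.

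For each node, each value of $\hat s_\gamma$ and each number of sampled leaves, tabulate the least score of the subtree. There are at most $(3\sqrt M/\zeta)^w$ values of $\hat s_\gamma$. The table of a node is found by listing all choices of one entry from each of its at most $w$ children. This minimizes the score under the budget in the stated time. The total loss is at most $2(2M^4w\zeta+M^3\zeta)+2M^2\zeta\le\eta$. □

Two lemmas are needed for Theorem 4.1. For $\rho\in\mathbb R^\Omega$ and a function $\psi$ on $\mathbb R^d$, write

$$\langle\rho,\psi\rangle=\sum_v\rho_v\psi(v),\qquad\hat\rho(\xi)=\sum_v\rho_ve^{-i\xi\cdot v},\qquad\psi_{t,y}(x)=t^{-d/2}\psi\Big(\frac{x-y}t\Big).$$

Let $g(x)=\pi^{-d/4}e^{-|x|^2/2}$. Then $\int g_{t,y}(u)g_{t,y}(v)\,dy=e^{-|u-v|^2/(4t^2)}$. Hence $\rho^T\Sigma\rho=\tau^2|\rho|^2+\|\rho\|^2$, where by Plancherel's theorem

$$\|\rho\|^2:=\iint\langle\rho,g_{t,y}\rangle^2\,dy\,\mu(dt)=c_d\int|\hat\rho(\xi)|^2\int t^de^{-t^2|\xi|^2}\mu(dt)\,d\xi.\tag{A.1}$$

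For measurable $p:(0,\infty)\to[0,1]$ define

$$J_{q,p}(\rho):=\int|\hat\rho(\xi)|^2\int\frac{p(t)\,t^d}{(1+t|\xi|)^{q}}\,\mu(dt)\,d\xi.$$

**Lemma A.1.** *If $q>d+2\nu$, then $J_{q,p}(\rho)\le C\|\rho\|^2$. If $q=d+2\nu$, then $J_{q,p}(\rho)\le C\big(1+\int p(t)\,dt/t\big)\|\rho\|^2$. Here $C=C(d,\nu,q)$.*

*Proof.* Fix $\xi\ne0$, and put $T=1/|\xi|$ and $F=\int_0^Tt^d\mu(dt)$. The inner integral on the right of (A.1) is at least $F/e$. Monotonicity of $t^{-2\nu}a(t)$ gives $F\ge a(T)T^d/(d+2\nu)$.

In the inner integral of $J_{q,p}$, the scales $t\le T$ contribute at most $F$. By the same monotonicity, the scales $t>T$ contribute at most

$$a(T)T^d\int_T^\infty p(t)\,(t/T)^{d+2\nu-q}\,\frac{dt}t.$$

Both claims follow. □

Let $r$ be the least integer with $2r>d+2\nu$, and put $\varphi(x)=e^{-|x|^2/4}$. Call a continuous function $G$ *$\eta$-close* if $(G-g)/\varphi$ has norm at most $\eta$ in the Sobolev space $H^r(\mathbb R^d)$. The next lemma allows each kernel in (A.1) to be perturbed separately.

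**Lemma A.2.** *Suppose that $\tilde g_{t,y}=G_{t,y}$, where $G$ is $\eta$-close and may depend measurably on $(t,y)$. Then, with $C=C(d,\nu)$,*

$$\iint\langle\rho,\tilde g_{t,y}-g_{t,y}\rangle^2\,dy\,\mu(dt)\le C\eta^2\|\rho\|^2.$$

*Proof.* Put $\varphi^\omega(x)=\varphi(x)e^{i\omega\cdot x}$. Fourier inversion of $(G-g)/\varphi$ and the Cauchy–Schwarz inequality give

$$\langle\rho,\tilde g_{t,y}-g_{t,y}\rangle^2\le C\eta^2\int(1+|\omega|)^{-2r}|\langle\rho,\varphi^\omega_{t,y}\rangle|^2\,d\omega.$$

The right side does not involve $G$. Its integral over $y$ is at most

$$C\eta^2\int|\hat\rho(\xi)|^2\,t^d\int(1+|\omega|)^{-2r}|\hat\varphi(t\xi-\omega)|^2\,d\omega\,d\xi.$$

Since $\hat\varphi$ is Gaussian, the inner integral is at most $C(1+t|\xi|)^{-2r}$. Integrate over $t$ and apply Lemma A.1 with $q=2r$. □

*Proof of Theorem 4.1.* Put $\varepsilon'=\varepsilon/10$, and fix $\eta$ so that $C\eta^2\le\varepsilon'^2$ in Lemma A.2. From now on constants may depend on $d,\nu,\varepsilon$. They do not depend on the large integer $K$, which is chosen in Step 5.

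**Step 1: Spline kernels.** The function $g/\varphi$ is a tensor power of a Gaussian. By truncation and approximation we can choose a compactly supported, piecewise polynomial $f\in C^{r+1}(\mathbb R)$ such that $G^0=f^{\otimes d}$ is $\eta/2$-close.

Let $\mathsf B$ be the centered cardinal B-spline of a fixed even order at least $r+2$, so that its knots are integers. Schoenberg's approximation of $f$ on the lattice $z+h\mathbb Z$ is

$$\sum_{k\in\mathbb Z}f(z+hk)\,\mathsf B\Big(\frac{x-z}h-k\Big).$$

For $j\le r$, its $j$th derivative at $x$ is an average of $j$th difference quotients of $f$ taken within distance $O(h)$ of $x$. It therefore tends to $f$ in $C^r$ as $h\to0$, uniformly in $z$. Hence there are $h_0,A>0$ with the following property. For every mesh $h\le h_0$ and every offset, the tensor-product approximation of $G^0$ is $\eta$-close, is supported in $[-A,A]^d$, and has factors of $C^r$ norm at most $C$. The same holds for $G^0$ itself.

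Choose a uniformly random orthogonal coordinate frame $U$. All lattices, cubes and tensor products below refer to this frame. Since $g$ and $\varphi$ are radial, closeness is unaffected.

Put $\ell_j=K^j$, and let $D$ be least with $\ell_{D-1}\ge R$. Then $D\le2+\log_2R$, so $2^{dD}\le4^dN$. Divide the scales into bands

$$I_0=(0,1],\qquad I_j=(\ell_{j-1},\ell_j]\quad(0<j<D),\qquad I_D=(\ell_{D-1},\infty).$$

For $j\ge1$ put $h_j=h_0\ell_{j-1}$, and choose $z$ uniformly in $[0,h_D)^d$. Let $\mathcal S_j$ be the space of tensor-product splines of the chosen order with knots $z+h_j\mathbb Z^d$. The lattices are nested, so $\mathcal S_{j+1}\subseteq\mathcal S_j$.

For $t\in I_0$ put $\tilde g_{t,y}=G^0_{t,y}$. For $t\in I_j$ with $j\ge1$, let $\tilde g_{t,y}\in\mathcal S_j$ be the Schoenberg approximation of $G^0_{t,y}$. Its rescaled mesh is $h_j/t\le h_0$. Lemma A.2 and the triangle inequality give, for every realization,

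$$(1-\varepsilon')^2\|\rho\|^2\le\iint\langle\rho,\tilde g_{t,y}\rangle^2\,dy\,\mu(dt)\le(1+\varepsilon')^2\|\rho\|^2.\tag{A.2}$$

**Step 2: The tree.** For each $0\le j<D$, partition $\mathbb R^d$ into a grid of half-open cubes $P$ of side $K\ell_j$, with an independent uniform shift. We use one of two partitions of unity.

- *Sharp cuts*, for (a) and (b). Put $\chi_P=\mathbf 1_P$ and $P^+=P$.
- *Soft cuts*, for (c). Fix a piecewise polynomial $C^r$ product density on $[-1,1]^d$, rescale it to $[-\ell_j,\ell_j]^d$, and let $\chi_P$ be its convolution with $\mathbf 1_P$. Put $P^+=P+[-\ell_j,\ell_j]^d$.

A *cell of level $j$* is a sequence $\gamma=(P_{D-1},\dots,P_j)$ with one cube from each of the indicated grids. Its box and cutoff are

$$B_\gamma=\bigcap_iP_i^+,\qquad\chi_\gamma=\prod_i\chi_{P_i}.$$

Its parent is obtained by deleting $P_j$. The root is the empty sequence, of level $D$, with box $\mathbb R^d$ and cutoff $1$. Each $\chi_\gamma$ vanishes off $B_\gamma$, and at positive levels it is the sum of the cutoffs of its children.

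Below each cell $\gamma$ of level $0$, attach one leaf for each $v\in\Omega\cap B_\gamma$, with label $v$ and weight $\chi_\gamma(v)$. The weights of the copies of $v$ sum to one. Cells with no leaves beneath them are omitted from the tree.

For $t\in I_j$, let $m(t,y)$ be the number of cells of level $j$, omitted or not, whose box meets $y+[-At,At]^d$. Take $K>2A+2$. For $j\le i<D$, at most $2^d$ of the sets $P^+$ from grid $i$ then meet this cube. Thus $m(t,y)\le2^{dD}$, and likewise $m_v\le2^{dD}$.

Give a cell $\gamma$ of level $j$ a Gaussian innovation whose covariance between leaves labelled $u$ and $v$ is

$$\int_{I_j}\int m(t,y)\,\tilde g_{t,y}(u)\,\tilde g_{t,y}(v)\,dy\,\mu(dt).\tag{A.3}$$

Give each copy of $v$ an innovation of variance $\tau^2m_v$. All innovations are independent. Denote the resulting form (2.2) by $Q_0$. The final tree has its innovations multiplied by $(1-\varepsilon')^{-1}$, so that $Q=(1-\varepsilon')^{-2}Q_0$.

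At a level $j\ge1$, let $E_\gamma$ consist of the functions of $\mathcal S_j$ evaluated at the labels of $\mathcal L_\gamma$. These labels lie in a cube of side $CK^2h_j$, so $\dim E_\gamma\le CK^{2d}$. At level $0$ and at the leaves, take $E_\gamma=\mathbb R^{\mathcal L_\gamma}$, of dimension at most $CK^d$. We have $W_\gamma\in E_\gamma$ by (A.3), and the restriction property holds because the spline spaces are nested.

Each node has at most $CK^d$ children. The width is therefore at most $CK^{2d}$. The claimed bounds on the number of nodes and on the leaf variances follow from $m(t,y),m_v\le4^dN$.

**Step 3: Domination.** Given a leaf vector $x$, let $\rho_\gamma(v)$ be the sum of $x$ over the copies of $v$ under $\gamma$. Let $\rho$ be this vector at the root. Then

$$Q_0(x)=\sum_{j=0}^D\int_{I_j}\int m(t,y)\sum_{\gamma\text{ of level }j}\langle\rho_\gamma,\tilde g_{t,y}\rangle^2\,dy\,\mu(dt)+\tau^2\sum_im_{\pi(i)}x_i^2.\tag{A.4}$$

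At each level $\sum_\gamma\rho_\gamma=\rho$, and at most $m(t,y)$ terms of the inner sum are nonzero. The Cauchy–Schwarz inequality and (A.2) yield

$$Q_0(x)\ge(1-\varepsilon')^2\|\rho\|^2+\tau^2|\rho|^2.$$

This proves (4.1).

**Step 4: The expected cost of the cuts.** Now fix $\rho$ and take $x=\rho^\theta$, so that $\rho_\gamma=\chi_\gamma\rho$. Where $m(t,y)=1$, the integrand in (A.4) equals $\langle\rho,\tilde g_{t,y}\rangle^2$. Consequently

$$Q_0(\rho^\theta)\le(1+\varepsilon')^2\|\rho\|^2+\tau^2\sum_vm_v\rho_v^2+\mathcal X,\tag{A.5}$$

where $\mathcal X$ is the part of the integrals in (A.4) on which $m(t,y)>1$. The band $I_D$ does not contribute to $\mathcal X$.

Condition on $U$. The joint law of the knots and the grids is translation invariant, and the construction commutes with translations. Fix $t\in I_j$ with $j<D$, and put $m=m(t,0)$ and $\psi_\gamma=\chi_\gamma\tilde g_{t,0}$. The expected integral over $y$ in $\mathcal X$ equals

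$$\mathbb E\Big[m\mathbf 1_{m>1}\sum_\gamma\int\langle\rho,\psi_\gamma(\cdot-y)\rangle^2dy\Big]=\int|\hat\rho(\xi)|^2\,\mathbb E\Big[m\mathbf 1_{m>1}\sum_\gamma|\hat\psi_\gamma(\xi)|^2\Big]\frac{d\xi}{(2\pi)^d}.\tag{A.6}$$

At most $m$ of the $\psi_\gamma$ are nonzero. It therefore suffices to bound $\mathbb E[m^2\mathbf 1_{m>1}]$ and to bound $|\hat\psi_\gamma|$ uniformly over the shifts.

We have $m\le\prod_{i=j}^{D-1}k_i$, where $k_i\le2^d$ counts the sets $P^+$ of grid $i$ that meet $[-At,At]^d$. The $k_i$ are independent. The probability $p_i$ that $k_i>1$ is at most $Ct/(K\ell_i)$ for sharp cuts and $C/K$ for soft cuts. Moreover,

$$\mathbb E[m^2\mathbf 1_{m>1}]\le2(\mathbb Em^2-1)\le2\Big(\exp\Big(4^d\sum_ip_i\Big)-1\Big).$$

For sharp cuts the bounds on $p_i$ form a geometric series. Taking $K\ge C$ for sharp cuts and $K\ge CD$ for soft cuts, we obtain

$$\mathbb E[m^2\mathbf 1_{m>1}]\le\begin{cases}C\min\{t,1\}/K&\text{(sharp)},\\ CD/K&\text{(soft)}.\end{cases}\tag{A.7}$$

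The same argument gives $\mathbb Em_v\le1+CD/K$ for soft cuts. For sharp cuts $m_v=1$.

*Fourier bound for sharp cuts.* The function $t^{d/2}\psi_\gamma(t\,\cdot)$ is a tensor product. Each factor is supported in $[-A,A]$ and is a function of bounded $C^1$ norm times the indicator of an interval. Its $L^1$ norm and total variation are thus bounded. With $\omega=tU^T\xi$, this gives

$$|\hat\psi_\gamma(\xi)|^2\le Ct^d\prod_{i=1}^d(1+|\omega_i|)^{-2}.$$

We now average over $U$, so that $\omega$ is uniform on the sphere of radius $s=t|\xi|$. Suppose that $s\ge1$, and consider the part of the sphere where $|\omega_1|$ is the largest coordinate. There the first factor is at most $d/s^2$, and the surface element is at most $\sqrt d\,d\omega_2\cdots d\omega_d$. The remaining factors are integrable over $\mathbb R^{d-1}$. Dividing by the area of the sphere shows that the product has mean at most $C(1+s)^{-d-1}$. This bound is trivial for $s<1$. With (A.6) and (A.7), we conclude that

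$$\mathbb E\mathcal X\le\frac CK\,J_{d+1,p}(\rho),\qquad p(t)=\min\{t,1\}\,\mathbf 1\{t\le KR\}.\tag{A.8}$$

*Fourier bound for soft cuts.* Derivatives of $\chi_{P_i}$ of order $k\le r$ are bounded by $(C/\ell_i)^k$. By the product rule, those of $\chi_\gamma$ are bounded by $(\sum_{i\ge j}C/\ell_i)^k\le(2C/\ell_j)^k$. Since $t\le\ell_j$, the function $t^{d/2}\psi_\gamma(t\,\cdot)$ has bounded $C^r$ norm and support in $[-A,A]^d$. Thus $|\hat\psi_\gamma(\xi)|^2\le Ct^d(1+t|\xi|)^{-2r}$, and

$$\mathbb E\mathcal X\le\frac{CD}K\,J_{2r,1}(\rho).\tag{A.9}$$

**Step 5: Choice of $K$.** Apply Lemma A.1 to (A.8) and (A.9).

- In case (a), $d+1>d+2\nu$, so $\mathbb E\mathcal X\le CK^{-1}\|\rho\|^2$. Take $K$ to be a large constant.
- In case (b), $\mathbb E\mathcal X\le CK^{-1}\log(KR)\|\rho\|^2$. Take $K$ to be a large multiple of $\log N$.
- In case (c), $\mathbb E\mathcal X\le CDK^{-1}\|\rho\|^2$. Take $K$ to be a large multiple of $\delta^{-1}\log N$.

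In each case $\mathbb E\mathcal X\le\varepsilon'\|\rho\|^2$ and $\mathbb Em_v\le1+\min\{\varepsilon',\delta\}$. By (A.5),

$$\mathbb EQ(\rho^\theta)\le\frac{(1+\varepsilon')^2+\varepsilon'}{(1-\varepsilon')^2}\,\rho^T\Sigma\rho\le(1+\varepsilon)\rho^T\Sigma\rho.$$

This proves (4.2), with the stated widths.

**Step 6: Computing the tree.** The cells containing sites, the leaf weights and bases of the $E_\gamma$ can be computed in time polynomial in $N$ and $K$.

To evaluate (A.3), draw $t$ from normalized $\mu$ and then $y$ uniformly from $u+[-At,At]^d$. This expresses (A.3) as the mean of a random variable bounded by $CN\lambda_{\max}$. Each draw can be evaluated in polynomial time, since $m(t,y)$ is found by listing at most $2^{dD}$ cells. By Hoeffding's inequality, $O(\zeta^{-2}\log N)$ draws per entry determine all entries to within $\zeta N\lambda_{\max}$, with probability at least $9/10$. □

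*Proof of Theorem 5.1.* Normalize $X$ to unit variance and fix a realization of the tree. Constants may depend on $d,\nu,\nu',w$. An *edge* is a pair of sites at distance one.

*Claim:* There is $k_0$ such that every subcube $B\subseteq\Omega$ of side $k\ge k_0$ contains at least $k^{d-1}/(2d)$ edges $uv$ with $\operatorname{var}(Z_u-Z_v)\ge c(k/R)^{2\nu}$.

Let $\gamma$ be the lowest node with more than half of $B$ beneath it. Each child has at most half of $B$ beneath it. We can therefore choose some of the children so that the set $F$ of their leaves contains between a quarter and a half of $B$.

For $u\in F$ write $Z_u=V_\gamma(u)+Z_u'$, where $Z'_u$ collects the innovations strictly below $\gamma$. The vector $Z'$ is independent of the pair formed by $V_\gamma$ and the leaves outside $F$. Hence

$$\operatorname{var}(Z_u-Z_v)\ge\operatorname{var}Z'_u\qquad(u\in F,\ v\notin F).\tag{A.10}$$

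Put $s=c_1k$, with $c_1$ so small that $w(3s)^{d-1}\le k^{d-1}/(4d)$. This is possible because $d\ge2$. Choose $k_0\ge 2$ so that $s\ge1$.

Any $w+1$ sites of $F$ support a unit vector $\rho$ orthogonal to $E_\gamma$. If these sites are at mutual distance at least $s$, then Lemma 2.1 and (4.1) give

$$c(k/R)^{2\nu}\le\operatorname{var}(\rho^TZ)=\operatorname{var}(\rho^TZ')\le\sum_{u\in\operatorname{supp}\rho}\operatorname{var}Z'_u.$$

Call $u\in F$ *quiet* if $\operatorname{var}Z'_u<c(k/R)^{2\nu}/(w+1)$. A maximal $s$-separated set of quiet sites has at most $w$ elements. The quiet sites are thus covered by $w$ balls of radius $s$. In any coordinate direction they meet at most $w(3s)^{d-1}\le k^{d-1}/(4d)$ grid lines.

Under the uniform law on $B$, the variance of $\mathbf 1_F$ is at least $3/16$. By the Efron–Stein inequality it is at most $\frac14\sum_{i=1}^df_i$, where $f_i$ is the fraction of lines of $B$ in direction $i$ that meet both $F$ and its complement. So $f_i\ge3/(4d)$ for some $i$. At least $k^{d-1}/(2d)$ of these lines contain no quiet site, and each contains an edge leaving $F$. The claim follows from (A.10).

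There are at least $(R/2k)^d$ disjoint subcubes of side $k$. Thus, for each $k_0\le k\le R$, at least $cN/k$ edges have variance at least $c(k/R)^{2\nu}$. As $k$ runs over powers of two these thresholds grow geometrically, so

$$\sum_{\text{edges }uv}\operatorname{var}(Z_u-Z_v)\ge cN\sum_{\substack{k_0\le k\le R\\ k\text{ a power of }2}}\frac1k\Big(\frac kR\Big)^{2\nu}.\tag{A.11}$$

By (4.2), the mean of the left side is at most $\Delta\,dN$ times the variance of $X_u-X_v$ on an edge. Since $\Delta\ge1$, we may assume that $R$ is large.

For $\nu=1/2$ the edge variance is $2(1-e^{-1/R})\le2/R$, while the right side of (A.11) is at least $cN(\log R)/R$. This proves (a).

In general, the inequality $1-e^{-x}\le x^{\nu'}$ gives

$$\operatorname{var}(X_u-X_v)\le2\int(4t^2)^{-\nu'}\mu(dt)\le CR^{-2\nu'}.$$

The term of (A.11) with the largest $k$ contributes at least $cN/R$, which proves (b). Finally, the claim with $k=R$ provides an edge with $\operatorname{var}(Z_u-Z_v)\ge c$. For a non-random tree, (4.2) applied to this edge proves (c). □
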